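\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\dQ}{\,\mathrm{d}\mathsf{Q}}
\newcommand{\um}{\underline{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\tpt}{\tau_{\mathrm{PT}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\comb}{\mathsf{C}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Speed-up and slow-down of parallel tempering]
{Sharp bounds on the speed-up and slow-down of parallel tempering}
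\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parallel tempering couples random-walk Metropolis chains for several powers
of a target density, in the hope of converging faster than the untempered
chain. We ask how much can be gained or lost in this way when the target is
arbitrary. On $\R^d$, with a common Gaussian proposal, $L$ levels and
smallest inverse temperature $\beta$, we prove that the two relaxation times
satisfy
\[
 \tau_{\mathrm{RWM}}\le C(L\tpt)^{1+(1/\beta-1)(2+d/2)},\qquad
 \tpt\le C\,\tau_{\mathrm{RWM}}^{\,1+(1-\beta)(1+d/2)},
\]
where $C$ depends only on $d$ and $\beta$. The same exponents compare a
single Metropolis chain at two temperatures. Examples built from Gaussian
mixtures show that both exponents are optimal for every temperature schedule
and every $d\ge2$, even among smooth light-tailed targets whose swap
acceptance rates approach those of a Gaussian.
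\end{abstract}

\maketitle

\section{Introduction}

Expectations under a probability density $\pi$ on $\R^d$ are commonly
estimated by running the random-walk Metropolis algorithm. The length of run
needed is governed by the relaxation time of the chain, the inverse of its
spectral gap, and this can be very large when $\pi$ is multimodal. Parallel
tempering \cite{geyer} adds chains for the flatter densities $\pi^\beta$,
$\beta<1$, and lets the chains exchange their states.

Miasojedow, Moulines and Vihola \cite{mmv} introduced a version of the method
which tunes its own temperatures and proposals. Their analysis uses the fact
that a drift condition for the hottest chain is inherited by all the colder
ones. For targets with super-exponential tails and regular contours, they
deduce geometric ergodicity, uniformly over all schedules whose inverse
temperatures are bounded away from zero \cite[Theorem~1 and
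Section~5.1]{mmv}. The rate in this result depends on $\pi$ in an unspecified
way. One may wonder whether the rates themselves can be passed from one
temperature to another. Given only the dimension and the schedule, how much
faster, and how much slower, can parallel tempering be than the untempered
chain?

Existing bounds need more information on the target. Lower bounds on the gap
of parallel tempering involve a decomposition into modes and the overlap of
adjacent levels \cite{madras-zheng,wsh-rapid,lee-shen}, the geometry of a
fixed potential \cite{son}, or the partition function \cite{rudzis}. The upper
bounds of \cite{wsh-torpid} involve the persistence of a mode across the
levels. The perturbation lemma of Holley and Stroock \cite{hs87} compares two
temperatures at a cost exponential in the oscillation of $\log\pi$, which is
infinite for every positive density on $\R^d$. There are also negative
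results. Bhatnagar and Randall \cite{bhatnagar-randall} showed that tempering
can be exponentially slower than the untempered chain for a spin system of
growing size. Chehab, Korba, Stromme and Vacher \cite{chehab} showed that the
Poincar\'e constant of the Langevin diffusion can deteriorate exponentially
along the geometric path between two densities on the line.

We show that for the random-walk algorithm in a fixed dimension, tempering
changes the relaxation time at most polynomially, in either direction and for
every target. We find the optimal exponents for all $d\ge2$. For $d=1$ both
bounds hold, but we prove optimality only for the slow-down. We are not aware
of an earlier comparison of this kind, with any exponent, that is uniform over
targets. For a fixed finite landscape at low temperature, the logarithm of the
relaxation time is asymptotically proportional to the inverse temperature
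\cite{hs88}. This suggests the exponent $1/\beta$ for the speed-up. The true
exponent is larger by $(1/\beta-1)(1+d/2)$.

The proofs have three main steps. To cool a chain, we show that moves through
regions of very low relative density can be discarded. To heat it, we prove a
pointwise bound on its Green operator. Finally, we show that a gap for
parallel tempering yields, on every set of probability at most one half, a gap
for some mixture of the tempered densities. The tools are classical:
exponential weights as in Agmon \cite{agmon} and Davies \cite{davies},
combined with volume growth in the spirit of Sturm \cite{sturm}; Maz'ya's
truncation \cite{mazya}; and the separation argument of Fan, Glicksberg and
Hoffman \cite{fgh}. As in \cite{mmv}, we use that swaps leave symmetric
functions unchanged.

Section~\ref{sec:alg} recalls the algorithm and Section~\ref{sec:theory}
states the results. The extremal targets are constructed in
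Section~\ref{sec:examples}. Section~\ref{sec:proofs} contains the proofs.

\section{Algorithm}\label{sec:alg}

Let $\pi$ be a probability density on $\R^d$ and $\X=\{\pi>0\}$. Fix $L\ge2$
and a schedule
\[
 1=\beta^{(1)}>\beta^{(2)}>\dots>\beta^{(L)}=\beta>0 .
\]
We assume that $\pi^\beta$ is integrable, since otherwise the algorithm has no
target. This is the only assumption on $\pi$. Let $\pi_\ell$ be the
probability density proportional to $\pi^{\beta^{(\ell)}}$, and let
$\bpi=\pi_1\otimes\dots\otimes\pi_L$.

Write $q_\Sigma$ for the centred Gaussian density with covariance $\Sigma$.
From $x$, the random-walk Metropolis kernel $M_\ell$ proposes $y$ with density
$q_{\Sigma^{(\ell)}}(y-x)$ and accepts with probability
$1\wedge\pi_\ell(y)/\pi_\ell(x)$. Set $\bM=M_1\otimes\dots\otimes M_L$. The
swap kernel $\bS$ draws $\ell$ uniformly from $\{1,\dots,L-1\}$ and exchanges
$x^{(\ell)}$ and $x^{(\ell+1)}$ with probability
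\[
 1\wedge\Big(\frac{\pi(x^{(\ell+1)})}{\pi(x^{(\ell)})}\Big)
 ^{\beta^{(\ell)}-\beta^{(\ell+1)}} .
\]
The parallel tempering kernel of \cite{mmv} is $\bP=\bS\bM$. In stationarity,
swaps between the levels $\ell$ and $\ell+1$ are accepted at the rate
\begin{equation}\label{eq:acc}
 \iint \pi_\ell(x)\pi_{\ell+1}(y)\wedge\pi_\ell(y)\pi_{\ell+1}(x)
 \,\ud x\,\ud y .
\end{equation}
The adaptive algorithm of \cite{mmv} drives these rates to a prescribed value
$\alpha^*$. Its projections keep $\beta$ away from zero and the eigenvalues of
the $\Sigma^{(\ell)}$ in a compact subset of $(0,\infty)$.

To separate the effect of tempering from that of longer jumps, we give all the
chains the same proposal, except in Corollary~\ref{cor:cov}. After a linear
change of variables this proposal is $q=q_I$.

\section{Theoretical results}\label{sec:theory}

\subsection{Definitions}

A \emph{weight} is a positive integrable function $m$ on $\X$. For
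$f,g\in L^2(m)$ put
\[
 \E_m(f,g)=\frac12\iint_{\X\times\X}\big(f(y)-f(x)\big)\big(g(y)-g(x)\big)
 \big(m(x)\wedge m(y)\big)\,q(y-x)\,\ud x\,\ud y
\]
and $\E_m(f)=\E_m(f,f)$. The relaxation time $\tau(m)$ of the random-walk
Metropolis chain with target proportional to $m$ is the least constant,
possibly infinite, such that
\[
 \inf_{c\in\R}\int(f-c)^2m\le\tau(m)\,\E_m(f)
 \qquad\text{for all }f\in L^2(m).
\]
Both $q_\Sigma(y-x)$ and $m(x)\wedge m(y)$ are positive semidefinite kernels,
and so is their product. Hence $0\le M_\ell\le\Id$ on $L^2(\pi_\ell)$, a
well-known fact \cite{baxendale}, and $\tau(m)\ge1$. The chain is
geometrically ergodic from almost every point if and only if $\tau(m)<\infty$
\cite{roberts-rosenthal,roberts-tweedie}.

On $L^2(\bpi)$ let $\E_{\bS}(F)=\langle F,(\Id-\bS)F\rangle$ and
$\E_{\bM}(F)=\langle F,(\Id-\bM)F\rangle$. The relaxation time $\tpt$ of
parallel tempering is the least constant such that
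\[
 \Var_{\bpi}(F)\le\tpt\,\big(\E_{\bS}(F)+\E_{\bM}(F)\big)
 \qquad\text{for all }F\in L^2(\bpi).
\]
If $F$ is symmetric in its $L$ arguments, then $\E_{\bS}(F)=0$. In particular
$\tpt\ge1$.

\begin{remark}
The spectral gap of $\bP$, that is, the distance from $1$ to its spectrum on
the space $L^2_0(\bpi)$ of centred functions, is within a factor $5$ of
$1/\tpt$. Indeed, $\bP$ has the same spectrum as the self-adjoint operator
$\bM^{1/2}\bS\bM^{1/2}$, whose Dirichlet form is
$\E_{\bM}(F)+\E_{\bS}(\bM^{1/2}F)$, and
$\E_{\bS}(F-\bM^{1/2}F)\le2\|F-\bM^{1/2}F\|^2\le2\E_{\bM}(F)$.
\end{remark}

The results are expressed with the exponents
\[
 a(\beta)=1+\Big(\frac1\beta-1\Big)\Big(2+\frac d2\Big),\qquad
 b(\beta)=1+(1-\beta)\Big(1+\frac d2\Big).
\]

\subsection{Comparison of two temperatures}

We begin with a single chain.

\begin{theorem}\label{thm:rwm}
There is a constant $C$, depending only on $d$ and $\beta$, such that for
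every $\pi$,
\[
 \tau(\pi)\le C\,\tau(\pi^\beta)^{a(\beta)}
 \qquad\text{and}\qquad
 \sup_{\beta\le\gamma\le1}\tau(\pi^\gamma)\le C\,\tau(\pi)^{b(\beta)} .
\]
\end{theorem}

\begin{remark}
The Langevin diffusion has no such property. By Muckenhoupt's criterion
\cite{muckenhoupt}, the density proportional to $|x|^{1/2}e^{-x^2}$ on $\R$
satisfies the classical Poincar\'e inequality, and its square does not.
\end{remark}

\subsection{Speed-up and slow-down of parallel tempering}

Parallel tempering may cross different bottlenecks at different temperatures,
so Theorem~\ref{thm:rwm} does not by itself limit the speed-up. The same
exponent applies nevertheless.

\begin{theorem}\label{thm:pt}
There is a constant $C$, depending only on $d$ and $\beta$, such that for
every $\pi$, every $L$ and every schedule ending at $\beta$,
\[
 \tau(\pi)\le C\,(L\tpt)^{a(\beta)}
 \qquad\text{and}\qquad
 \tpt\le C\,\tau(\pi)^{b(\beta)} .
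\]
More precisely, with $T=2L\tpt$ and a constant $C_d$ depending only on $d$,
\begin{equation}\label{eq:explicit}
 \tau(\pi)\le512\,T\,\big(C_d\,T^{2+d/2}\big)^{1/\beta-1}.
\end{equation}
\end{theorem}

\begin{remark}
The product $L\tpt$ counts the density evaluations per relaxation time, so
\eqref{eq:explicit} says how hot the last level has to be. Fix $d$ and suppose
that $\tau(\pi)\ge e^{\Delta}$ with $\Delta$ large. A cost polynomial in
$\Delta$ then requires $\beta=O(\Delta^{-1}\log\Delta)$, whatever the target.
The proof of \eqref{eq:explicit} uses only symmetric test functions, so the
bound also holds for any other rule of permuting the states.
\end{remark}

With different covariances at different levels, the comparison remains
polynomial. This covers every kernel that the adaptive algorithm can select.

\begin{corollary}\label{cor:cov}
Let $\varepsilon,\beta_0\in(0,1)$. There are constants $C$ and $k$, depending
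only on $d$, $\varepsilon$ and $\beta_0$, with the following property. If
$\pi^{\beta_0}$ is integrable, $\beta\ge\beta_0$, and the eigenvalues of all
$\Sigma^{(\ell)}$ lie in $[\varepsilon,\varepsilon^{-1}]$, then
\[
 \tau(\pi)\le C(L\tpt)^k,\qquad \tpt\le C\tau(\pi)^k,\qquad
 \|\bP\|_{L^2_0(\bpi)}\le1-\frac1{C\tau(\pi)^k}.
\]
In particular, parallel tempering has a spectral gap if and only if the
untempered chain has one, and the gap is then uniform over these parameters.
\end{corollary}

This is an $L^2$ counterpart of \cite[Theorem~1]{mmv}, with a necessary and
sufficient condition in place of the tail assumption.

\subsection{Optimality of the exponents}

Call a density \emph{regular} if it is smooth, positive and bounded, and
\[
 \lim_{|x|\to\infty}\frac{x}{|x|}\cdot\nabla\log\pi(x)=-\infty,\qquad
 \limsup_{|x|\to\infty}\frac{x}{|x|}\cdot
 \frac{\nabla\pi(x)}{|\nabla\pi(x)|}<0 .
\]
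Regular densities satisfy assumption (A1) of \cite{mmv}. For quantities
depending on an integer $n$, we write $x\lesssim y$ if $x\le(\log n)^Cy$ for
some $C$ and all large $n$. We write $x\approx y$ if $x\lesssim y\lesssim x$.

\begin{theorem}\label{thm:sharp}
Fix the dimension and the schedule.
\begin{enumerate}
\item[(i)] If $d\ge2$, there is a sequence of regular targets $\pi$, indexed
by $n$, with
\[
 \tpt\approx\tau(\pi^\beta)\approx n^2
 \qquad\text{and}\qquad \tau(\pi)\approx n^{2a(\beta)} .
\]
\item[(ii)] If $d\ge1$, there is a sequence of regular targets with
\[
 \tau(\pi)\approx n^2
 \qquad\text{and}\qquad \tpt\approx\tau(\pi^\beta)\approx n^{2b(\beta)} .
\]
\end{enumerate}
In both cases the swap acceptance rates \eqref{eq:acc} converge to those of a
Gaussian target.
\end{theorem}

\begin{remark}
Take the schedule that the adaptation of \cite{mmv} selects for a Gaussian
target. Then all the swap rates tend to $\alpha^*$ in both sequences. Thus
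these rates cannot tell the largest possible gain from the largest possible
loss.
\end{remark}

\section{Examples}\label{sec:examples}

Both examples are built from a finite mixture $m=\sum_ig_i$ with components
\begin{equation}\label{eq:mixture}
 g_i(x)=h_i\exp\big(-|x-z_i|^2/s_i^2\big),\qquad
 z_i\in\mathbb{Z}^d,\quad 0<s_i\le1 .
\end{equation}
We call $h_i$ the height, $v_i=s_i^d$ the volume and $h_iv_i$ the mass of the
component. Let $n$ be large and $D=\lceil\log n\rceil$. A \emph{broad}
component has volume $1$. A \emph{spike} has height $1$ and volume
$v=D^2n^{-2}$. Each site will carry at most one component of each kind.

Let $\comb_0=\{0\}$. For $1\le k\le d$, let $\comb_k$ consist of the points
$(z_1,\dots,z_k,0,\dots,0)$ with
\[
 z_1,\dots,z_{k-1}\in\{0,2D,4D,\dots,2nD\},\qquad z_k\in\{1,2,\dots,2nD\}.
\]
The \emph{comb} is the disjoint union $\comb=\comb_0\cup\dots\cup\comb_d$,
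with a broad component of height $h_z=n^{-2-k}$ at each $z\in\comb_k$. Its
total mass is $O(Dn^{-2})$. The comments following each construction are
informal and ignore logarithms; the proofs are in Section~\ref{sec:sharp}.

\subsection{Two interlaced combs}\label{sec:exA}

Let $d\ge2$, $\mathbf{e}=(1,\dots,1)$ and $p=(2n+1)D\mathbf{e}$. Let $m$
consist of
\begin{itemize}
\item the comb $\comb$ and its mirror image $\comb'=p-\comb$, with mirrored
heights;
\item a spike at $0$ and a spike at $p$;
\item a broad component of height $w=n^{-4-d}$ at every site of the box
$\Lambda=\{0,\dots,(2n+1)D\}^d$ outside the two combs.
\end{itemize}
The target is $\pi\propto m^{1/\beta}$, so the hottest chain samples $m$.

Each mode has mass $n^{-2}$. The valley between the combs is very deep, but
its volume is $n^d$, so the flux across it is $n^dw=n^{-4}$. Cooling keeps the
mass of the spikes and reduces the flux to $n^dw^{1/\beta}$.

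\subsection{A comb behind a narrow bridge}\label{sec:exB}

Let $d\ge1$ and let $e_1,\dots,e_d$ be the coordinate vectors. Let $m$ consist
of
\begin{itemize}
\item the comb $\comb$;
\item a bridge of spikes at $-je_1$, for $0\le j\le4D$;
\item a staircase of broad components of height $n^{i-2}$ at $-(4D+i)e_1$, for
$0\le i\le D$.
\end{itemize}
The target is $\pi\propto m$.

The flux over the bridge is $n^{-4}$ at every temperature, while heating
raises the mass of the comb from $n^{-2}$ to $n^{d-(2+d)\beta}$. The colder
chains stay at the top of the staircase and do not rescue a hot chain caught
in the comb. The comb has vanishing probability, so this example concerns the
worst-case rate of convergence and not the behaviour from a typical start.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:rwm}}

On $\X\times\X$ we write $\partial f=f(y)-f(x)$, $\um=m(x)\wedge m(y)$ and
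$\ud\mathsf{Q}=\frac12q(y-x)\,\ud x\,\ud y$, so that
$\E_m(f)=\int(\partial f)^2\um\dQ$. We put $m(A)=\int_Am$, and $|A|$ is the
Lebesgue measure of $A$.

For measurable $\Omega\subset\X$, let $\tau_\Omega(m)$ be the least constant
such that
\[
 \int f^2m\le\tau_\Omega(m)\,\E_m(f)
 \qquad\text{for all $f\in L^2(m)$ vanishing outside $\Omega$.}
\]
It suffices to test bounded non-negative functions. The first lemma collects
standard reductions; part (iii) is Maz'ya's truncation.

\begin{lemma}\label{lem:reduce}
Let $m$ and $m'$ be weights.
\begin{enumerate}
\item[(i)] If $m(\Omega)\le m(\X)/2$, then $\tau_\Omega(m)\le2\tau(m)$.
\item[(ii)] $\tau(m')\le\sup\{\tau_\Omega(m'):m(\Omega)\le m(\X)/2\}$.
\item[(iii)] If $m(\{f=1\})\le K\E_m(f)$ for all measurable $f:\X\to[0,1]$
vanishing outside $\Omega$, then $\tau_\Omega(m)\le16K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $(\int fm)^2\le m(\Omega)\int f^2m$. For (ii), let $c$
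be a median of $f$ under $m$, and use
$\E_{m'}((f-c)_+)+\E_{m'}((f-c)_-)\le\E_{m'}(f)$.

For (iii), let $g\ge0$ vanish outside $\Omega$, and set
$g_k=(g-2^k)_+\wedge2^k$ for $k\in\mathbb{Z}$. The increments $\partial g_k$
have a common sign and add up to $\partial g$, so
$\sum_k\E_m(g_k)\le\E_m(g)$. The hypothesis, applied to $2^{-k}g_k$, gives
\[
 \int g^2m\le\sum_k4^{k+2}\,m(\{g\ge2^{k+1}\})\le16K\sum_k\E_m(g_k).
 \qedhere
\]
\end{proof}

Until the end of Proposition~\ref{prop:heat}, fix $m$, $\Omega$ and
$T\in[1,\infty)$ with $\tau_\Omega(m)\le T$. Define
\[
 R=2\sqrt{dT},\qquad \omega_z(x)=e^{-|x-z|/R},\qquad
 V=\int_{\R^d}\omega_0,\qquad J(x)=\int_\X\um(x,y)\,q(y-x)\,\ud y .
\]
Then $V$ equals $T^{d/2}$ times a constant depending only on $d$. Since
$q(x)\le e^{-|x|}$, we have $q(x-z)\le\omega_z(x)$ and $V\ge1$. The mean of
$|x|$ under $\omega_0/V$ is $dR$, so Markov's inequality gives
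\begin{equation}\label{eq:half}
 \int_{|z-x|\le2dR}\omega_z(x)\,\ud z\ge V/2 .
\end{equation}

\begin{lemma}\label{lem:agmon}
We have $J\ge m/T$ almost everywhere on $\Omega$. Moreover, let $\omega>0$ be
bounded, with $\log\omega$ Lipschitz with constant $1/R$. Then every
$g\in L^2(m)$ vanishing outside $\Omega$ satisfies
\begin{align}
 \int g^2\omega m&\le4T\int\omega(x)(\partial g)^2\um\dQ,\label{eq:ag1}\\
 \int g^2\omega m&\le2T\,\E_m(g,g\omega).\label{eq:ag2}
\end{align}
\end{lemma}

\begin{proof}
For every measurable $B\subset\Omega$ we have
$m(B)\le T\E_m(\one_B)\le T\int_BJ$. This proves the first claim.

Let $\chi=\sqrt\omega$. Using $e^s-1\le se^s$ and
$|z|/R\le\frac12+|z|^2/(8d)$, we get
\begin{align*}
 \frac1{\omega(y)}\int(\partial\chi)^2q(y-x)\,\ud x
 &\le\frac1{4R^2}\int|z|^2e^{|z|/R}q(z)\,\ud z\\
 &\le\frac{e^{1/2}d}{4R^2}\Big(1-\frac1{4d}\Big)^{-1-d/2}
 \le\frac{3d}{4R^2}\le\frac1{2T}.
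\end{align*}
Hence $\int g(y)^2(\partial\chi)^2\um\dQ\le(4T)^{-1}\int g^2\omega m$. By
symmetry, the same bound holds with $|g(x)g(y)|$ in place of $g(y)^2$. Now
start from $\int g^2\omega m\le T\E_m(g\chi)$. The inequality
\[
 (\partial(g\chi))^2\le2\omega(x)(\partial g)^2+2g(y)^2(\partial\chi)^2
\]
gives \eqref{eq:ag1}, and the identity
$(\partial(g\chi))^2=\partial g\,\partial(g\omega)+g(x)g(y)(\partial\chi)^2$
gives \eqref{eq:ag2}.
\end{proof}

The next lemma is the key to cooling. It shows that the mass lying above
density $t$ can leave $\Omega$ without using states of density below $\eta t$,
where
\begin{equation}\label{eq:eta}
 \eta^{-1}=32e^{2d}\,T^2V=C_d\,T^{2+d/2}.
\end{equation}
This equation defines $C_d$.

\begin{lemma}\label{lem:prune}
Let $f:\X\to[0,1]$ vanish outside $\Omega$. For every $t\ge0$,
\[
 m(\{f=1,\ m>t\})\le32T\int_{\{\um>\eta t\}}(\partial f)^2\um\dQ .
\]
\end{lemma}

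\begin{proof}
Let $A=\{f=1,\ m>t\}$, $H=\{m>\eta t\}$ and $g=f\one_H$. For $x\in H$ and
$z\in\R^d$ set
\[
 \Gamma(x)=\int_H(\partial f)^2\um\,q(y-x)\,\ud y,\qquad
 \Phi(z)=\int g^2\omega_zm .
\]
We have to show that $m(A)\le16T\int_H\Gamma$. Outside $H\times H$ we have
$(\partial g)^2\um\le\eta t$. Therefore \eqref{eq:ag1} gives
$\Phi(z)\le2T\int_H\omega_z\Gamma+2T\eta tV$. It follows that
\begin{equation}\label{eq:heavy}
 \Phi(z)\le4T\int_H\omega_z\Gamma
 \qquad\text{for all $z$ in the set }E=\{\Phi\ge4T\eta tV\}.
\end{equation}

By Lemma~\ref{lem:agmon} and $\eta\le1/(2T)$, almost every $x\in A$ satisfies
\[
 \int_H\um\,q(y-x)\,\ud y\ge J(x)-\eta t\ge\frac{m(x)}{2T}.
\]
For such $x$ we have $1\le2(\partial f)^2+2f(y)^2$. Together with
$q(y-x)\le\omega_x(y)$, this yields
\[
 \frac{m(x)}{4T}\le\Gamma(x)+\Phi(x).
\]
Let $A'=\{x\in A:\Gamma(x)<m(x)/(8T)\}$. Clearly
$m(A\setminus A')\le8T\int_H\Gamma$. For almost every $x\in A'$ we have
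$\Phi(x)\ge t/(8T)$. If $|z-x|\le2dR$, then
\[
 \Phi(z)\ge e^{-2d}\Phi(x)\ge\frac{e^{-2d}\,t}{8T}=4T\eta tV,
\]
so $z\in E$. Since $g=1$ on $A'$, Fubini's theorem, \eqref{eq:half} and
\eqref{eq:heavy} give
\[
 \frac V2\,m(A')\le\int_E\Phi(z)\,\ud z\le4TV\int_H\Gamma .
\]
Thus $m(A')\le8T\int_H\Gamma$ as well.
\end{proof}

We state the cooling bound for more general functions than powers, because
Theorem~\ref{thm:pt} needs this.

\begin{proposition}\label{prop:cool}
Let $\theta\ge1$, and let $\phi:(0,\infty)\to(0,\infty)$ satisfy
\begin{equation}\label{eq:phi}
 \lambda\phi(r)\le\phi(\lambda r)\le\lambda^\theta\phi(r)
 \qquad\text{for all $r>0$ and $\lambda\ge1$.}
\end{equation}
If $\phi(m)$ is integrable, then
$\tau_\Omega(\phi(m))\le512\,T\,(C_dT^{2+d/2})^{\theta-1}$.
\end{proposition}

\begin{proof}
The function $\psi(r)=\phi(r)/r$ is continuous and non-decreasing, so
$\psi(r)=\nu([0,r))$ for a measure $\nu$ on $[0,\infty)$. Integrate
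Lemma~\ref{lem:prune} against $\nu(\ud t)$. Since
$\psi(r/\eta)\le\eta^{1-\theta}\psi(r)$ and $\phi$ is increasing,
\[
 \int_{\{f=1\}}\phi(m)\le32T\int(\partial f)^2\um\,\psi(\um/\eta)\dQ
 \le32T\eta^{1-\theta}\,\E_{\phi(m)}(f).
\]
Lemma~\ref{lem:reduce}(iii) and \eqref{eq:eta} complete the proof.
\end{proof}

For heating we need a pointwise bound on the solution of a Poisson equation.
Put $N=TV$, which is a constant multiple of $T^{1+d/2}$.

\begin{lemma}\label{lem:green}
Let $B\subset\Omega\cap\{m>1\}$ be measurable and $0<\delta\le1/2$. There is a
non-negative $u\in L^2(m)$, vanishing outside $\Omega$, such that
\begin{equation}\label{eq:poisson}
 T\E_m(u,g)=\int_Bg
 \qquad\text{for all $g\in L^2(m)$ vanishing outside $\Omega$.}
\end{equation}
It satisfies $\int_Bu\le|B|<\infty$ and, almost everywhere,
$u\le2\delta^{-d-1}(N/m)^{1-\delta}$.
\end{lemma}

\begin{proof}
Let $\mathcal{A}$ be the bounded self-adjoint operator on $L^2(\Omega,m)$
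associated with $\E_m$. Then $\Id-\mathcal{A}$ is the Metropolis kernel killed
outside $\Omega$, and $\mathcal{A}\ge1/T$. The semigroup
$P_r=e^{-r\mathcal{A}}$ is sub-Markovian, and
$\mathcal{A}^{-1}=\int_0^\infty P_r\,\ud r$. We have $|B|\le m(B)<\infty$. The
function $u=T^{-1}\mathcal{A}^{-1}(\one_B/m)$ is non-negative and solves
\eqref{eq:poisson}, and $\int_Bu\le\int_Bm^{-1}\le|B|$.

For $x\in\Omega$, let $h_x(y)=\one_\Omega(y)\,q(y-x)\,\um(x,y)/m(y)$. The
equation for $u$ and the self-adjointness of $\mathcal{A}$ give, for almost
every $x\in\Omega$,
\begin{equation}\label{eq:pointwise}
 J(x)u(x)=\frac{\one_B(x)}T+\int h_xum
 =\frac{\one_B(x)}T+\frac1T\int_0^\infty\!\!\int_BP_rh_x(y)\,\ud y\,\ud r .
\end{equation}
Apply \eqref{eq:ag2} with $\omega=\omega_x^{-1}\wedge k$, where $k\ge1$. It
shows that
\[
 \frac{\ud}{\ud r}\int(P_rh_x)^2\omega m=-2\E_m(P_rh_x,\omega P_rh_x)
 \le-\frac1T\int(P_rh_x)^2\omega m .
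\]
We integrate in $r$, let $k\to\infty$, and use $0\le h_x\le\omega_x\le1$ to
obtain
\[
 \int(P_rh_x)^2\omega_x^{-1}m\le e^{-r/T}\int h_x^2\,\omega_x^{-1}m
 \le e^{-r/T}J(x).
\]
Since $P_rh_x\le1$, and $m>1$ on $B$, we have
$P_rh_x\le\big((P_rh_x)^2\omega_x^{-1}m\big)^\delta\omega_x^\delta$ on $B$.
Also $\int\omega_x^{\delta/(1-\delta)}\le\delta^{-d}V$. H\"older's inequality
therefore gives
\[
 \int_BP_rh_x\le\big(e^{-r/T}J(x)\big)^\delta(\delta^{-d}V)^{1-\delta}.
\]
Insert this in \eqref{eq:pointwise} and use $J\ge m/T$. The result is
\[
 u\le\frac{\one_B}m+\delta^{-d-1}\Big(\frac{TV}m\Big)^{1-\delta}.
\]
The first term is at most $(N/m)^{1-\delta}$, because $N\ge1$ and $m>1$ on
$B$.
\end{proof}

\begin{proposition}\label{prop:heat}
Let $0<\gamma<1$ and let $m^\gamma$ be integrable. Then
$\tau_\Omega(m^\gamma)\le C\,T^{b(\gamma)}$. The constant depends only on $d$
and $\gamma$, and is bounded for $\gamma$ in compact subsets of $(0,1)$.
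\end{proposition}

\begin{proof}
Let $\delta=\gamma/4$ and $\sigma=1-(1-\delta)^2$, so that
$0<\sigma\le\gamma/2$. Let $f:\X\to[0,1]$ vanish outside $\Omega$. Take
$B=\{f=1,\ m>1\}$ and $u$ from Lemma~\ref{lem:green}, and write
$\bar u=u(x)\vee u(y)$. The pointwise bound gives
$\bar u\le C(N/\um)^{1-\delta}$, hence
$(\um/N)^{1-\sigma}\le C\bar u^{\,\delta-1}$ where $\bar u>0$. Concavity gives
$\delta\,\bar u^{\,\delta-1}(\partial u)^2\le\partial u\,\partial(u^\delta)$.
With $\Theta(r)=1+(r/N)^{1-\sigma}$, we conclude that
\[
 \int(\partial u)^2\um\,\Theta(\um)\dQ\le\E_m(u)+C\E_m(u,u^\delta)
 =\frac1T\int_B(u+Cu^\delta)\le\frac{C|B|}T .
\]
Here we used $u^\delta\le1+u$, which also shows that $u^\delta\in L^2(m)$. By
\eqref{eq:poisson} and the Cauchy--Schwarz inequality,
\[
 |B|^2=T^2\E_m(u,f)^2
 \le CT|B|\int(\partial f)^2\frac{\um}{\Theta(\um)}\dQ .
\]
Note that $r/\Theta(r)\le W(r)$, where $W(r)=r\wedge N^{1-\sigma}r^\sigma$.
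Since $\tau_\Omega(m/t)=\tau_\Omega(m)$, we may replace $m$ by $m/t$ and get
\[
 |\{f=1,\ m>t\}|\le CT\int(\partial f)^2\,W(\um/t)\dQ
 \qquad\text{for all }t>0 .
\]
Integrate this against $\gamma t^{\gamma-1}\ud t$. Splitting the integral at
$t=s/N$ shows that
\[
 \int_0^\infty W(s/t)\,\gamma t^{\gamma-1}\,\ud t
 =\Big(\frac\gamma{\gamma-\sigma}+\frac\gamma{1-\gamma}\Big)
 N^{1-\gamma}s^\gamma .
\]
Hence $\int_{\{f=1\}}m^\gamma\le CTN^{1-\gamma}\E_{m^\gamma}(f)$, and
Lemma~\ref{lem:reduce}(iii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rwm}]
By Lemma~\ref{lem:reduce}(i) and (ii), the bounds of
Propositions~\ref{prop:cool} and~\ref{prop:heat} hold for $\tau(\phi(m))$ and
$\tau(m^\gamma)$ with $T=2\tau(m)$. The choice $m=\pi^\beta$ and
$\phi(r)=r^{1/\beta}$ gives the first inequality.

For the second, choose $\gamma_0\in(\beta,1)$ so close to $1$ that
$a(\gamma_0)b(\gamma_0)\le b(\beta)$. For $\beta\le\gamma\le\gamma_0$, apply
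Proposition~\ref{prop:heat} to $m=\pi$. For $\gamma_0<\gamma\le1$, apply
Proposition~\ref{prop:cool} with $m=\pi^{\gamma_0}$,
$\phi(r)=r^{\gamma/\gamma_0}$ and $\theta=1/\gamma_0$. This gives
\[
 \tau(\pi^\gamma)\le C\tau(\pi^{\gamma_0})^{a(\gamma_0)}
 \le C\tau(\pi)^{a(\gamma_0)b(\gamma_0)}\le C\tau(\pi)^{b(\beta)}.
 \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pt}}

The following lemma replaces the $L$ chains by a single one. Its coefficients
may depend on $\Omega$, which is why no overlap between the levels is needed.

\begin{lemma}\label{lem:mix}
Let $T=2L\tpt<\infty$ and $\pi(\Omega)\le1/2$. There are
$c_1,\dots,c_L\ge0$, not all zero, such that
$m=\sum_\ell c_\ell\pi^{\beta^{(\ell)}}$ satisfies $\tau_\Omega(m)\le T$.
\end{lemma}

\begin{proof}
Write $m_\ell=\pi^{\beta^{(\ell)}}$. Let $f\ge0$ be bounded, zero outside
$\Omega$, and not almost everywhere zero. Put
$\lambda_\ell=\E_{m_\ell}(f)/\int f^2m_\ell\in[0,1]$. The function
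$F=\prod_\ell f(x^{(\ell)})$ is symmetric, and it vanishes unless
$x^{(1)}\in\Omega$. Thus $\E_{\bS}(F)=0$ and $\Var_{\bpi}(F)\ge\|F\|^2/2$, so
\begin{equation}\label{eq:product}
 \frac1{2\tpt}\le\frac{\E_{\bM}(F)}{\|F\|^2}
 =1-\prod_\ell(1-\lambda_\ell)\le\sum_\ell\lambda_\ell .
\end{equation}
Hence $\lambda_\ell\ge1/T$ for at least one $\ell$.

On the convex set of bounded $g\ge0$ vanishing outside $\Omega$, define
\[
 \Psi_\ell(g)=\int g\,m_\ell-T\,\E_{m_\ell}(\sqrt g).
\]
We have shown that no $g$ makes all the $\Psi_\ell(g)$ positive. Each
$\Psi_\ell$ is concave, because $(s,t)\mapsto(\sqrt s-\sqrt t)^2$ is convex.
Therefore
\[
 \{\xi\in\R^L:\text{there is $g$ with $\xi_\ell\le\Psi_\ell(g)$ for all
 $\ell$}\}
\]
is a convex set disjoint from $(0,\infty)^L$. A separating hyperplane provides
$c_\ell\ge0$, not all zero, with $\sum_\ell c_\ell\Psi_\ell(g)\le0$ for every
$g$. All the $m_\ell$ are increasing functions of $\pi$, so
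$\E_m=\sum_\ell c_\ell\E_{m_\ell}$. The last inequality thus says that
$\tau_\Omega(m)\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pt}]
Suppose that $\tpt<\infty$ and $\pi(\Omega)\le1/2$, and take $m$ from
Lemma~\ref{lem:mix}. Then $m=G(\pi)$, where
$G(s)=\sum_\ell c_\ell s^{\beta^{(\ell)}}$ is an increasing bijection of
$(0,\infty)$. For $\lambda\ge1$ we have
$\lambda^\beta G(s)\le G(\lambda s)\le\lambda G(s)$. Hence $\phi=G^{-1}$
satisfies \eqref{eq:phi} with $\theta=1/\beta$, and $\phi(m)=\pi$.
Proposition~\ref{prop:cool} bounds $\tau_\Omega(\pi)$ by the right-hand side
of \eqref{eq:explicit}. Lemma~\ref{lem:reduce}(ii) then gives
\eqref{eq:explicit}.

Each $M_\ell$ is non-negative and has norm $1-1/\tau(\pi_\ell)$ on
$L^2_0(\pi_\ell)$. Consequently
\begin{equation}\label{eq:tensor}
 \|\bM\|_{L^2_0(\bpi)}\le1-\frac1{\max_\ell\tau(\pi_\ell)}
 \qquad\text{and}\qquad \tpt\le\max_\ell\tau(\pi_\ell).
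\end{equation}
The second inequality of Theorem~\ref{thm:rwm} finishes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cov}}

Write $\E^\Sigma_m$ and $\tau^\Sigma(m)$ when the proposal is $q_\Sigma$. All
matrices named below have their eigenvalues in
$[\varepsilon,\varepsilon^{-1}]$. If $\Sigma\le\Sigma'$, then
$q_\Sigma\le\varepsilon^{-d}q_{\Sigma'}$, so
$\E^\Sigma_m\le\varepsilon^{-d}\E^{\Sigma'}_m$. For the other direction, let
$\vartheta=\varepsilon^2/2$. Then
$q_{I/\varepsilon}=Cq_{\varepsilon I}^{\vartheta}\,\tilde q^{\,1-\vartheta}$
for a centred Gaussian density $\tilde q$. The Dirichlet form of $\tilde q$ is
bounded by the variance, so H\"older's inequality gives
\[
 \E_m^{I/\varepsilon}(f)\le C\,\E_m^{\varepsilon I}(f)^\vartheta
 \Big(\inf_c\int(f-c)^2m\Big)^{1-\vartheta}.
\]
Together these facts show that, for all $\Sigma$, $\Sigma'$ and $m$,
\begin{equation}\label{eq:cov}
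 \tau^\Sigma(m)\le C\,\tau^{\Sigma'}(m)^{1/\vartheta}.
\end{equation}

In \eqref{eq:product}, $\lambda_\ell$ is now computed with $\Sigma^{(\ell)}$.
It is at most $\varepsilon^{-d}$ times the same ratio computed with
$I/\varepsilon$. The proof of Theorem~\ref{thm:pt} therefore gives
\eqref{eq:explicit} for $\tau^{I/\varepsilon}(\pi)$, with
$T=2\varepsilon^{-d}L\tpt$. Together with \eqref{eq:cov}, this proves the
first claim. Next, \eqref{eq:tensor} holds with
$\tau^{\Sigma^{(\ell)}}(\pi_\ell)$ in place of $\tau(\pi_\ell)$. These times
are at most $C\tau(\pi)^k$, by \eqref{eq:cov} and Theorem~\ref{thm:rwm} with
$\beta_0$ in place of $\beta$. Since $\|\bP\|\le\|\bM\|$ on $L^2_0(\bpi)$, the
other two claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

Constants may now depend on $d$ and on the schedule, but not on $n$. A
quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. This is the
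case for $e^{-cD^2}$ times any power of $n$.

We first reduce a mixture \eqref{eq:mixture} to a finite network. For real
numbers $F_i$ indexed by the components, put
\[
 \G(F)=\sum_{i,j:\ |z_i-z_j|\le1}(h_i\wedge h_j)\,v_iv_j\,(F_i-F_j)^2 .
\]
We call $(h_i\wedge h_j)v_iv_j$ the conductance between $i$ and $j$.

\begin{lemma}\label{lem:network}
Suppose that each site carries at most two components, and that
$\inf_c\sum_ih_iv_i(F_i-c)^2\le K\G(F)$ for all $F$. Then
$\tau(m)\le C(K+\max_iv_i^{-1})$.
\end{lemma}

\begin{proof}
The random-walk Metropolis chain with target proportional to $e^{-|x|^2}$ is
geometrically ergodic \cite{jarner-hansen}, so its relaxation time is finite.
By scaling, the chain with target $g_i$ and proposal $v_i^{-1}q(\cdot/s_i)$
has the same relaxation time. Since $q\ge q(\cdot/s_i)$, we get
$\tau(g_i)\le C/v_i$.

Given $f$, let $F_i$ be its average over the ball $B_i$ with centre $z_i$ and
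radius $s_i$. On this ball $g_i\ge h_i/e$, so
\[
 \int(f-F_i)^2g_i\le C\inf_c\int(f-c)^2g_i\le Cv_i^{-1}\E_{g_i}(f).
\]
A sum of minima is at most the minimum of the sums, so
$\sum_i\E_{g_i}(f)\le\E_m(f)$. If $|z_i-z_j|\le1$, then $q(y-x)$ is bounded
below on $B_i\times B_j$, and these product sets have bounded overlap.
Jensen's inequality thus gives $\G(F)\le C\E_m(f)$. It remains to use
\[
 \int(f-c)^2m\le2\sum_i\int(f-F_i)^2g_i+C\sum_ih_iv_i(F_i-c)^2 .
 \qedhere
\]
\end{proof}

We write $F_z$ for the value of $F$ at the broad component at the site $z$.
The next lemma is a path estimate in the manner of \cite{diaconis-stroock}.

\begin{lemma}\label{lem:comb}
If the mixture contains the comb, then
$\sum_{z\in\comb}h_z(F_z-F_0)^2\lesssim n^2\G(F)$.
\end{lemma}

\begin{proof}
For $k\ge1$, join each $z\in\comb_k$ to $z-e_k$. This makes $\comb$ a tree
with root $0$ and depth at most $2dnD$. The edge from $z\in\comb_k$ to its
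parent has conductance $n^{-2-k}$. The subtree rooted at $z$ lies in
$\bigcup_{j\ge k}\comb_j$ and has at most $2nD(n+1)^{j-k}$ points in
$\comb_j$. Its mass is therefore at most $CDn^{-1-k}$. Apply the
Cauchy--Schwarz inequality along each path to the root and sum. This gives the
bound $CD^2n^2\G(F)$.
\end{proof}

We also need a crude form of the known bounds in terms of the hottest chain
\cite{madras-zheng,wsh-rapid,rudzis}. We include its short proof.

\begin{lemma}\label{lem:overlap}
If $\pi_\ell\le K\pi_{\ell+1}$ for all $\ell<L$, then
$\tpt\le C_{K,L}\,\tau(\pi^\beta)$.
\end{lemma}

\begin{proof}
Let $\Delta_\ell$ be the mean square change of $F$ under $\bpi$ when the
$\ell$th coordinate is resampled from $\pi_\ell$. The Efron--Stein inequality
gives $\Var_{\bpi}(F)\le\frac12\sum_\ell\Delta_\ell$. Since
$\bM\le\Id\otimes\dots\otimes\Id\otimes M_L$, we have
$\Delta_L\le2\tau(\pi^\beta)\E_{\bM}(F)$.

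For $\ell<L$, display only the coordinates $\ell$ and $\ell+1$. With
independent $x,y\sim\pi_\ell$ and $z\sim\pi_{\ell+1}$, follow the path
\[
 (x,z)\to(x,y)\to(y,x)\to(y,z).
\]
The mean square change of $F$ is at most $K\Delta_{\ell+1}$ in the first step
and in the last. In the middle step it is at most $2KL\E_{\bS}(F)$, because
$\pi_\ell(x)\pi_\ell(y)$ is at most $K$ times the integrand of \eqref{eq:acc}.
Thus $\Delta_\ell\le6K\Delta_{\ell+1}+6KL\E_{\bS}(F)$, and the claim follows
by downward induction.
\end{proof}

The targets of Section~\ref{sec:examples} are regular. Indeed,
$\nabla\log m(x)=-\kappa(x)(x-\bar z(x))$, where $\kappa(x)\ge2$ and
$\bar z(x)$ lies in the convex hull of the centres. This implies both tail
conditions, and they are preserved by taking powers.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Let $m$ be the mixture of Section~\ref{sec:exA}, and let $\theta=1/\beta$.

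\emph{The hottest chain.} The grid $\mathsf{G}=\{0,2D,\dots,2nD\}^d$ is
contained in $\comb$, and $\mathsf{G}+D\mathbf{e}$ is contained in $\comb'$.
Each $y\in\Lambda$ lies in a unique cube $z(y)+\{0,\dots,2D-1\}^d$ with
$z(y)\in\mathsf{G}$. Every lattice edge of $\Lambda$ has conductance at least
$w$. Joining $z(y)$ to $y$ by a monotone lattice path, we get
\begin{equation}\label{eq:cube}
 w\sum_{y\in\Lambda}(F_y-F_{z(y)})^2\lesssim\G(F).
\end{equation}
Average the inequality
\[
 (F_0-F_p)^2\le3(F_0-F_z)^2+3(F_z-F_{z+D\mathbf{e}})^2
 +3(F_{z+D\mathbf{e}}-F_p)^2
\]
over $z\in\mathsf{G}$. The heights on the combs are at least $n^{-2-d}$, so
Lemma~\ref{lem:comb} and \eqref{eq:cube} give
$(F_0-F_p)^2\lesssim n^4\G(F)$.

We can now bound $\sum_ih_iv_i(F_i-F_0)^2$. The comb $\comb$ contributes
$\lesssim n^2\G(F)$ by Lemma~\ref{lem:comb}. So does the spike at $0$, which
has mass $v$ and is joined to the root with conductance $n^{-2}v$. The same
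bounds hold for $\comb'$ and its spike with $F_p$ in place of $F_0$. Their
total mass is $\lesssim n^{-2}$, so replacing $F_p$ by $F_0$ costs
$\lesssim n^2\G(F)$. The components of height $w$ contribute
$\lesssim n^2\G(F)$ by \eqref{eq:cube} and Lemma~\ref{lem:comb}.
Lemma~\ref{lem:network} gives $\tau(\pi^\beta)=\tau(m)\lesssim n^2$.

\emph{Parallel tempering.} Let $\tilde m\le m$ be the sum of the two spikes,
each restricted to the unit ball around its centre. Then $m\le C$ and
$\int(m-\tilde m)=O(Dn^{-2})+o(v)=o(v)$. For $1\le\gamma\le\theta$, it follows
that
\[
 \int(m^\gamma-\tilde m^\gamma)=o(v)\qquad\text{and}\qquad
 v/C\le\int m^\gamma\le Cv .
\]
Hence $\pi_\ell\le C\pi_{\ell+1}$, and Lemma~\ref{lem:overlap} gives
$\tpt\lesssim n^2$. Moreover, \eqref{eq:acc} is Lipschitz for the $L^1$ norm,
so the swap rates differ by $o(1)$ from those of the target proportional to
$\tilde m^\theta$. The latter equal those of a single truncated spike, and
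they converge to those of a Gaussian.

\emph{The untempered chain.} The distance between $\comb$ and $\comb'$ is at
least $D$. Indeed, points of $\comb\setminus\comb_d$ have last coordinate $0$,
while all coordinates in $\comb'$ are at least $D$; the mirrored case is the
same. For a point of $\comb_d$ and a point of $p-\comb_d$, the first
coordinates are an even and an odd multiple of $D$. This is where $d\ge2$ is
used.

Let $U$ be the open $D/2$-neighbourhood of $\comb$. It is disjoint from its
mirror image, so $\pi(U)\le1/2$. Also $\int_Um^\theta\ge v/C$ and
$|U|\lesssim n^d$. Pairs with $|x-y|\ge D/4$ make a negligible contribution to
$\E_{m^\theta}(\one_U)$. If $x\in U$, $y\notin U$ and $|x-y|<D/4$, then $x$ is
at distance at least $D/4$ from both combs, so $m(x)\le Cw$. Thus
$\E_{m^\theta}(\one_U)\lesssim n^dw^\theta$, and
\[
 \tau(\pi)\gtrsim n^{-2-d+(4+d)\theta}=n^{2a(\beta)} .
\]
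The reverse bounds on all three relaxation times follow from
Theorems~\ref{thm:rwm} and~\ref{thm:pt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Let $m$ be the mixture of Section~\ref{sec:exB}. Let $g_*$ be the top
component of the staircase and $F_*$ the value of $F$ there.

\emph{The untempered chain.} The path from the root of the comb, over the
bridge and up the staircase, has $O(D)$ edges. All have conductance at least
$n^{-4}$, so $(F_i-F_*)^2\lesssim n^4\G(F)$ for every $i$ on this path. The
comb and the bridge have total mass $\lesssim n^{-2}$. By
Lemma~\ref{lem:comb}, they contribute $\lesssim n^2\G(F)$ to
$\sum_ih_iv_i(F_i-F_*)^2$. Each step of the staircase contributes at most
$D\G(F)$, since the conductances above it are at least its mass.
Lemma~\ref{lem:network} gives $\tau(\pi)\lesssim n^2$.

\emph{Normalising constants.} Let $\beta\le\gamma\le1$. By subadditivity,
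\[
 \int(m^\gamma-g_*^\gamma)\le\sum_{g_i\ne g_*}\int g_i^\gamma
 =o\big(n^{(D-2)\gamma}\big).
\]
Thus $Z_\gamma=\int m^\gamma$ is within a constant factor of
$n^{(D-2)\gamma}$. Each $\pi_\ell$ is within $o(1)$ in $L^1$ of the density
proportional to $g_*^{\beta^{(\ell)}}$, which proves the claim on the swap
rates.

\emph{The bottleneck.} Let $U=\{x_1>-2D\}$ and $S=\{-3D<x_1<-D\}$. On
$U\cup S$, the step of height $n^{i-2}$ and centre $z$ is at most
\[
 n^ie^{-(D+i)^2/2}e^{-|x-z|^2/2}\le e^{-D^2/2}e^{-|x-z|^2/2}.
\]
On $S$, the last bound also holds for the component of the comb with centre
$z$. By subadditivity, $\int_Um^\gamma$ is at most a power of $n$, and
$\int_Sm^{\gamma/2}\lesssim n^{-2}$, since only the spikes make a
non-negligible contribution. If $x\in U$, $y\notin U$ and $|x-y|<D$, then both
points lie in $S$. Using $\um^\gamma\le m(x)^{\gamma/2}m(y)^{\gamma/2}$ and
$q\le1$, we obtain
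\[
 \E_{m^\gamma}(\one_U)\le\Big(\int_Sm^{\gamma/2}\Big)^2
 +\int_Um^\gamma\int_{|z|\ge D}q(z)\,\ud z\lesssim n^{-4}.
\]
On the other hand, the points of $\comb_d$ give
$\int_Um^\beta\gtrsim n^{d-(2+d)\beta}$, and $\pi_L(U)\to0$. Hence
\[
 \tau(\pi^\beta)\gtrsim n^{4+d-(2+d)\beta}=n^{2b(\beta)} .
\]

Finally, consider the symmetric function $F=\sum_\ell\one_U(x^{(\ell)})$. For
large $n$ we have $\Var_{\bpi}(F)\ge\pi_L(U)/2$. Also $\E_{\bS}(F)=0$ and
\[
 \E_{\bM}(F)=\sum_\ell
 \frac{\E_{m^{\beta^{(\ell)}}}(\one_U)}{Z_{\beta^{(\ell)}}}
 \lesssim\frac{n^{-4}}{Z_\beta}.
\]
Therefore $\tpt\gtrsim n^{2b(\beta)}$ as well. The reverse bounds again follow
from Theorems~\ref{thm:rwm} and~\ref{thm:pt}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{agmon} S.~Agmon, \emph{Lectures on Exponential Decay of Solutions of
Second-Order Elliptic Equations}, Princeton University Press, 1982.

\bibitem{baxendale} P.~H. Baxendale, Renewal theory and computable convergence
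rates for geometrically ergodic Markov chains, \emph{Ann. Appl. Probab.} 15
(2005), 700--738.

\bibitem{bhatnagar-randall} N.~Bhatnagar and D.~Randall, Torpid mixing of
simulated tempering on the Potts model, \emph{Proc. 15th ACM--SIAM Symposium
on Discrete Algorithms} (2004), 478--487.

\bibitem{chehab} O.~Chehab, A.~Korba, A.~Stromme and A.~Vacher, Provable
convergence and limitations of geometric tempering for Langevin dynamics,
\emph{ICLR} (2025), arXiv:2410.09697.

\bibitem{davies} E.~B. Davies, \emph{Heat Kernels and Spectral Theory},
Cambridge University Press, 1989.

\bibitem{diaconis-stroock} P.~Diaconis and D.~Stroock, Geometric bounds for
eigenvalues of Markov chains, \emph{Ann. Appl. Probab.} 1 (1991), 36--61.

\bibitem{fgh} K.~Fan, I.~Glicksberg and A.~J. Hoffman, Systems of inequalities
involving convex functions, \emph{Proc. Amer. Math. Soc.} 8 (1957), 617--622.

\bibitem{geyer} C.~J. Geyer, Markov chain Monte Carlo maximum likelihood,
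\emph{Computing Science and Statistics: Proc. 23rd Symposium on the Interface}
(1991), 156--163.

\bibitem{hs87} R.~Holley and D.~Stroock, Logarithmic Sobolev inequalities and
stochastic Ising models, \emph{J. Statist. Phys.} 46 (1987), 1159--1194.

\bibitem{hs88} R.~Holley and D.~Stroock, Simulated annealing via Sobolev
inequalities, \emph{Comm. Math. Phys.} 115 (1988), 553--569.

\bibitem{jarner-hansen} S.~F. Jarner and E.~Hansen, Geometric ergodicity of
Metropolis algorithms, \emph{Stochastic Process. Appl.} 85 (2000), 341--361.

\bibitem{lee-shen} H.~Lee and Z.~Shen, Improved bound for mixing time of
parallel tempering, arXiv:2304.01303 (2023).

\bibitem{madras-zheng} N.~Madras and Z.~Zheng, On the swapping algorithm,
\emph{Random Structures Algorithms} 22 (2003), 66--97.

\bibitem{mazya} V.~G. Maz'ya, \emph{Sobolev Spaces}, Springer, 1985.

\bibitem{mmv} B.~Miasojedow, E.~Moulines and M.~Vihola, An adaptive parallel
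tempering algorithm, \emph{J. Comput. Graph. Statist.} 22 (2013), 649--664.
Numbering refers to the arXiv version of May 2012.

\bibitem{muckenhoupt} B.~Muckenhoupt, Hardy's inequality with weights,
\emph{Studia Math.} 44 (1972), 31--38.

\bibitem{roberts-rosenthal} G.~O. Roberts and J.~S. Rosenthal, Geometric
ergodicity and hybrid Markov chains, \emph{Electron. Commun. Probab.} 2
(1997), 13--25.

\bibitem{roberts-tweedie} G.~O. Roberts and R.~L. Tweedie, Geometric $L^2$ and
$L^1$ convergence are equivalent for reversible Markov chains, \emph{J. Appl.
Probab.} 38A (2001), 37--41.

\bibitem{rudzis} P.~Rudzis, Spectral gap bounds for parallel tempering derived
from the partition function, arXiv:2612.04551 (2026).

\bibitem{son} S.~Son, Rapid convergence of tempering chains to multimodal
Gibbs measures, arXiv:2604.04823 (2026).

\bibitem{sturm} K.-T. Sturm, On the $L^p$-spectrum of uniformly elliptic
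operators on Riemannian manifolds, \emph{J. Funct. Anal.} 118 (1993),
442--453.

\bibitem{wsh-rapid} D.~B. Woodard, S.~C. Schmidler and M.~Huber, Conditions
for rapid mixing of parallel and simulated tempering on multimodal
distributions, \emph{Ann. Appl. Probab.} 19 (2009), 617--640.

\bibitem{wsh-torpid} D.~B. Woodard, S.~C. Schmidler and M.~Huber, Sufficient
conditions for torpid mixing of parallel and simulated tempering,
\emph{Electron. J. Probab.} 14 (2009), 780--804.

\end{thebibliography}

\end{document}
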